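# Beyond the Simplex: Explicit Negative Coupling Selects Two-Sparse Codes in Inverse Optimal Transport Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neg-MMIOT-CL and Neg-IOT-CL-PushPull add explicit negative pairs to inverse optimal transport contrastive learning (IOT-CL) in order to prevent collapse. The existing theory covers at most $d+1$ classes in dimension $d$. We determine the optimal geometry when the number of classes satisfies $d\ll K\le\binom{d-1}{2}$. For balanced classes, an affine cost and any inverse temperature $\beta\ge2\log K$, the minimum of either loss is $(4+o(1))\log K/d$. Every minimizer is asymptotically a *two-sparse code*: for some point $p$ and orthonormal basis $(e_u)$, almost every class lies at $p+\sqrt{\log K/\beta}\,(e_u+e_{u'}+o(1))$. The pairs $\{u,u'\}$ form an almost regular graph. At low temperature the representation therefore shrinks to a point, whereas IOT-CL keeps all classes far apart. We show that classes begin to merge at exactly $K=d+2$, and that no strictly decreasing cost-shaping function prevents collapse when classes are numerous. Finally, as $K\to\infty$ at any fixed dimension and temperature, the optimal features concentrate on a set of measure zero, while those of IOT-CL become uniform.

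## 1 Introduction

A basic question about a contrastive learning (CL) loss is which configurations minimize it. For $K\le d+1$ balanced classes in $\mathbb R^d$, the usual answer is Neural Collapse: each class shrinks to a point, and these points form a simplex Equiangular Tight Frame (ETF) [3, 4]. In unsupervised CL, however, each instance is its own class, so $K$ is often much larger than $d$.

IOT-CL [2] fits an entropic optimal transport (OT) plan to the positive pairs. Nguyen, Nguyen, Ishwar and Aeron [1] argue that this invites collapse because negative pairs are never used. They propose two objectives that also fit the negatives, Neg-MMIOT-CL and Neg-IOT-CL-PushPull. For the first, they prove that the simplex ETF is optimal when classes are balanced, the cost is affine and $K\le d+1$.

That theorem leaves open *what the negatives contribute*, since the same configuration also minimizes IOT-CL (Proposition 3.5). We answer this question by studying the regime in which the simplex no longer fits. Our **main contributions** are as follows.

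1. We identify the geometry that replaces the simplex (Theorem 3.4). For $d\ll K\le\binom{d-1}2$ we find the minimum loss with its sharp constant. We also prove that every asymptotic minimizer encodes almost all classes as edges of a graph on an orthonormal basis. Thus a sparse nonnegative code emerges from a rotation-invariant loss with no sparsity penalty.
2. We show that $K\le d+1$ is a phase boundary (Theorem 3.6). Once $K\ge d+2$, all but at most $d$ classes merge as the temperature tends to zero, whatever the class sizes. A similar collapse occurs for every strictly decreasing cost-shaping function.
3. We show that the negative coupling causes this collapse. Minimizers of IOT-CL remain separated (Proposition 3.5). As $K\to\infty$ they become uniform, while minimizers of the other two losses become singular at every temperature (Theorem 3.7).

**Related work:** Appendix A compares these results with earlier work and credits the tools we use.

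## 2 Inverse OT objectives with and without negative coupling

**Notation:** We write $[N]=\{1,\dots,N\}$, $H$ for Shannon entropy and $|\cdot|$ for Euclidean norm or cardinality. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. Logarithms are natural.

**Problem Setting:** There are $N$ samples with labels $y_i\in[K]$, where $K\ge3$ and each class has at least two samples. As in [1], we use the Unconstrained Features Model: $Z=(z_1,\dots,z_N)$ ranges over all unit vectors in $\mathbb R^d$, with $d\ge2$. Put $G_{ij}=\langle z_i,z_j\rangle$ and
$$\mathcal A=\{(i,j,k)\text{ distinct}:\ y_i=y_j\ne y_k\}.$$
Let $\tilde P$, $\tilde P_+$ and $\tilde P_-$ be uniform on $\mathcal A$, on the positive pairs and on the negative pairs, respectively.

### 2.1 The three objectives

Given a score $s$ on pairs or triples of distinct indices, let $P^s$ maximize $\langle s,P\rangle+H(P)$ over distributions on those tuples with uniform marginals. The plan $P^s$ has *Gibbs form*: $\log P^s-s$ is a sum of potentials, each depending on one index.

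Fix a strictly decreasing cost-shaping function $\psi$ and parameters $\varepsilon,\tau>0$, and set
$$s^+_{ij}=-\tfrac1\varepsilon\psi\big(G_{ij}/\tau\big),\qquad s_{ijk}=-\tfrac1\varepsilon\psi\big((G_{ij}-G_{ik})/\tau\big).$$
The losses of IOT-CL, Neg-IOT-CL-PushPull and Neg-MMIOT-CL are
$$L_{\rm IOT}=\mathrm{KL}(\tilde P_+\|P^{s^+}),\qquad L_{\rm PP}=L_{\rm IOT}+\mathrm{KL}(\tilde P_-\|P^{-s^+}),\qquad L_{\rm MM}=\mathrm{KL}(\tilde P\|P^s).$$
Both PushPull terms use the same $\varepsilon$, as in the experiments of [1]. **Throughout, $L$ denotes either $L_{\rm MM}$ or $L_{\rm PP}$.** We write $L_0$ for its value when all the $z_i$ are equal.

### 2.2 A variational formula

When the target has uniform marginals, the Gibbs form gives
$$\mathrm{KL}(\tilde P\|P^s)=\max_Q\big[\langle s,Q-\tilde P\rangle+H(Q)-H(\tilde P)\big],\tag{1}$$
where $Q$ ranges over distributions on distinct tuples with uniform marginals. This identity appears in the proof of [1, Lemma 3.1]. It holds equally for pairs.

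## 3 Optimal Representation Geometry Beyond the Simplex

We state three lemmas leading to the main theorem, and then examine what happens outside its assumptions. All proofs are in Appendix B.

**A1: Balanced classes.** Each class has $b\ge2$ samples. The case $b=2$ is unsupervised CL with two views.

**A2: Affine cost.** We take $\psi(t)=-t$ and put $\beta=1/(\varepsilon\tau)$.

**A3: Many classes.** We consider a sequence of problems with
$$d\to\infty,\qquad K/d\to\infty,\qquad K\le\tbinom{d-1}2,\qquad\beta\ge2\log K.$$
Under A3, all $o(\cdot)$ terms are uniform over the indices concerned.

Write $\ell=\log K$ and $n=2K/d$. Let $m_a$ be the mean of class $a$, and define
$$x_a=\sqrt\beta\,m_a,\qquad v_a=\frac{\beta(1-|m_a|^2)}{b-1},\qquad D_{ac}=\frac{|x_a-x_c|^2-v_a-v_c}2\quad(a\ne c),$$
with $D_{aa}=0$. The first lemma separates the effects of the positive and negative pairs.

**Lemma 3.1.** *Assume A1 and A2, and let $\varphi(t)=e^{-t}-1+t$.*

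*(a) For every symmetric doubly stochastic $K\times K$ matrix $R$, both $L$ and $L_{\rm IOT}$ are at least*
$$\frac1K\sum_{a,c}R_{ac}(-D_{ac}-\log R_{ac}).$$

*(b) There are numbers $g_a$ such that $t_{ac}=\langle x_a,x_c\rangle-g_a-g_c$ satisfies*
$$\sum_{a\ne c}\varphi(t_{ac})\le K(K-1)L.$$

**Remarks.** Part (a) forces most classes to be separated by $D_{ac}\gtrsim\ell$. In part (b), the matrix $t$ has rank at most $d+2$, so its off-diagonal entries must carry substantial squared mass. The function $\varphi$ is exponential on the left, quadratic near zero and linear on the right. That mass is therefore cheapest when placed in a few large positive entries. The next lemma makes this tradeoff exact.

**Lemma 3.2.** *Under A1–A3, every sequence of representations has $L\ge(4-o(1))\ell/d$. Suppose that also $L\le(4+o(1))\ell/d$. Then there is a set $S$ of $(1-o(1))K$ classes such that $T=(t_{ac}/\ell)_{a,c\in S}$ satisfies*
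$$\operatorname{rank}T\le d+2,\quad T_{aa}=2+o(1),\quad\|T\|_F^2=(2+o(1))Kn,\quad\sum_{a,c}\operatorname{dist}(T_{ac},\{0,1\})^2=o(Kn).\tag{2}$$
*Moreover, $v_a=o(\ell)$ and $D_{ac}>\ell/4$ for distinct $a,c\in S$.*

We next show that every such matrix is close to the Gram matrix of the edges of a graph.

**Lemma 3.3.** *Let $d\to\infty$ and $n=2K/d\to\infty$, and let $T$ be a symmetric $K\times K$ matrix satisfying (2). Then $\|T-BB^\top\|_*=o(K)$ for some $B\in\{0,1\}^{K\times d}$ with the following properties. All but $o(K)$ rows contain exactly two ones, the other rows vanish, and every column sum is at most $(1+o(1))n$.*

Given a simple graph with $K$ edges on the vertex set $[d-1]$, its *edge code* places every sample of the class $\{u,u'\}$ at
$$\sqrt{1-2\ell/\beta}\;e_d+\sqrt{\ell/\beta}\,(e_u+e_{u'}).$$

**Theorem 3.4.** *Under A1–A3,*
$$\min_ZL(Z)=(4+o(1))\frac{\log K}d.$$
*The edge code of any graph with maximum degree $(1+o(1))n$ attains this asymptotic value.*

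*Conversely, suppose that $L(Z)\le(4+o(1))\ell/d$. Then there are a point $p$, an orthonormal basis $e_1,\dots,e_d$ and a set of $(1-o(1))K$ classes on which the following hold.*

1. *Two-sparsity: $m_a=p+\sqrt{\ell/\beta}\,\big(e_{u(a)}+e_{u'(a)}+o(1)\big)$, where $u(a)\ne u'(a)$ and the error is measured in Euclidean norm.*
2. *Regularity: the edges $\{u(a),u'(a)\}$ are distinct, and each vertex lies in at most $(1+o(1))n$ of them.*
3. *Class collapse: if $b$ is bounded, then $|z_i-m_a|=o(\sqrt{\ell/\beta})$ whenever $y_i=a$.*

**Remarks.** Up to translation and scale, the simplex ETF is the one-sparse code $(e_u)$. Its successor is two-sparse and has an intrinsic scale: for bounded $b$, any two samples from these classes have inner product at least $1-(2+o(1))\ell/\beta$. Thus raising $\beta$ beyond $2\log K$ shrinks the representation without improving the leading term of the loss. For comparison, the vision experiments of [1] use $\beta=100$ and batches of 256, where $2\log256\approx11$.

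IOT-CL does not shrink in this way.

**Proposition 3.5.** *Assume A1 and A2.*

*(a) If $K\le d+1$, the collapsed simplex ETF minimizes $L_{\rm IOT}$, $L_{\rm PP}$ and $L_{\rm MM}$ for every $\beta$.*

*(b) Let $\delta$ be the largest possible minimum distance among $K$ points of $\mathbb S^{d-1}$. Every minimizer of $L_{\rm IOT}$ satisfies $|m_a-m_c|^2\ge\delta^2-(2+4\ell)/\beta$ for all $a\ne c$.*

**Remarks.** Part (a) for $L_{\rm MM}$ is [1, Theorem 3.4]. Under A3, independent uniform points show that $\delta^2\ge2-o(1)$. So if $\beta/\ell\to\infty$, IOT-CL keeps all class means at least $\sqrt2-o(1)$ apart, while both losses with negatives put almost all of them within $o(1)$ of one point.

The next theorem needs neither balance nor high dimension. It applies to every representation that does at least as well as the constant one, and hence to every minimizer.

**Theorem 3.6.** *Allow arbitrary class sizes.*

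*(a) Assume A2, $K\ge d+2$ and $L(Z)\le L_0$. After deleting at most $d$ classes, all remaining samples lie in one ball of squared radius $12(d+1)^3N^3\log N/\beta$.*

*(b) Fix the labels, $d$, $\tau$ and any strictly decreasing $\psi$. Let $Z$ be a limit, as $\varepsilon\to0$, of representations with $L\le L_0$. The classes can be ordered so that the following holds for every integer $r\ge0$. After deleting the first $2dr$ classes, every remaining negative pair in $Z$ has squared distance at most $4\cdot2^{-r}$.*

Finally, raising the temperature does not restore uniformity.

**Theorem 3.7.** *Assume A1 and A2. Fix $d$, $b$ and any $\beta>0$, and let $K\to\infty$. Every weak limit of the empirical feature distributions of minimizers of $L$ is supported in the zero set of a nonzero real-analytic function on $\mathbb S^{d-1}$. Its support therefore has measure zero, and is finite if $d=2$. For $L_{\rm IOT}$, the only limit is the uniform distribution.*

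## 4 Conclusion

Explicit negative coupling leaves the simplex ETF optimal when it fits and changes the geometry when it does not. For $d\ll K\le\binom{d-1}2$ it selects two-sparse codes at scale $\sqrt{\log K/\beta}$.

These results concern the objectives, and we make no claim about training dynamics or downstream accuracy. A linear probe can undo a uniform shrinkage, and the normalized spectra reported in [1] do not detect one. Theorem 3.4 is asymptotic and permits $o(K)$ exceptional classes. The optimal geometry remains open when $K$ is a fixed multiple of $d$, and in high dimension when $K\gg d^2$.

## A Related work and further discussion

1. **Optimal geometry with many classes.** Uniformity is known in large-sample limits of contrastive and cross-entropy losses [5, 6]. For cross-entropy, [7] relates low-temperature optima to softmax codes, and [8] classifies those codes for $d+2\le K\le2d$. Imbalanced contrastive losses are treated in [9].
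2. **Sparse features and narrow cones.** Sparse contrastive features are obtained in [10] by imposing nonnegativity. Narrow embedding cones are documented in [11], and [12] links low temperature to narrow similarity distributions in multimodal learning. Sparse binary codes with small overlaps are classical [18].
3. **Tools.** We use the inequality $(\operatorname{tr}M)^2\le\operatorname{rank}(M)\|M\|_F^2$ that underlies the Welch bound [14]. Lemma 3.3 is a robust analogue, for nearly tight frames, of the theorem that large connected graphs with least eigenvalue at least $-2$ are generalized line graphs [13]. Theorem 3.6(a) rests on a quantitative form of the geometry of orthocentric systems [19]. Deducing singular support from an analytic first variation follows [17, Theorem 5.1], which treats pair energies. The uniformity statement for IOT-CL follows from the strict convexity proved in [16].

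**Differences from closely related work.** The proof in [1] averages the Gram matrix over label symmetries. For $K>d+1$ that average generally has rank greater than $d$, so the argument does not apply. Our proofs use the rank constraint directly.

## B Proofs of theoretical results

### B.1 Proof of Lemma 3.1

The average of $\beta G_{ij}$ over distinct samples of class $a$ is $|x_a|^2-v_a$. Its average between classes $a\ne c$ is $\langle x_a,x_c\rangle$.

(a) Choose a class $a$ uniformly. Given $a$, choose $c$ from row $a$ of $R$ and, independently, $c'$ uniformly among the classes other than $a$. Let $Q$ be the law of a uniform triple $(i,j,k)$ of distinct samples with labels $(a,c,c')$.

The marginals of $Q$ are uniform and $(i,k)$ has law $\tilde P_-$. By symmetry of $R$,
$$\langle s,Q-\tilde P\rangle=-\frac1K\sum_{a,c}R_{ac}D_{ac}.$$
Each label triple admits at least $b^2(b-1)$ sample triples, and $|\mathcal A|=K(K-1)b^2(b-1)$. Hence
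$$H(Q)-H(\tilde P)\ge-\frac1K\sum_{a,c}R_{ac}\log R_{ac}.$$
Formula (1) proves the claim for $L_{\rm MM}$. Omitting $c'$ and $k$ proves it for $L_{\rm IOT}$, and $L_{\rm PP}\ge L_{\rm IOT}$.

(b) Let $U$ be uniform on pairs of distinct classes. Let $V$ be the entropic plan on these pairs with uniform marginals and score $-\langle x_a,x_c\rangle$. It is symmetric by uniqueness, so its Gibbs form can be written $V_{ac}=U_{ac}e^{-t_{ac}}$ with $t$ as stated.

Draw $(a,c)$ from $V$, then distinct $i,j$ uniformly from class $a$ and $k$ uniformly from class $c$. Since $U$ and $V$ have the same marginals, the score term in (1) is $\mathbb E_Ut-\mathbb E_Vt$. The entropy term is $-\mathrm{KL}(V\|U)=\mathbb E_Vt$. Therefore
$$L_{\rm MM}\ge\mathbb E_Ut=\mathbb E_U\varphi(t),$$
because $\mathbb E_Ue^{-t}=1$. Omitting $j$ gives the same bound for the negative term of $L_{\rm PP}$. ∎

### B.2 Proof of Lemma 3.2

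We may assume $L\le5\ell/d$, which tends to zero. We use the inequality
$$\varphi(t)\ge\frac{t^2}{2+\max(t,0)}.\tag{B.1}$$
For $t\le0$ it follows from Taylor's formula. For $t\ge0$ it is equivalent to the standard bound $e^{-t}\ge(2-t)/(2+t)$.

Put $r_a=t_{aa}-v_a\le t_{aa}$ and $\omega=\min(n,\ell)^{1/4}$, so that $\omega\to\infty$. For $a\ne c$,
$$t_{ac}=\frac{r_a+r_c}2-D_{ac}=\frac{t_{aa}+t_{cc}-|x_a-x_c|^2}2.\tag{B.2}$$

**Step 1: deleting $o(K)$ classes.** We make four deletions.

*(i) Close pairs.* Call a pair $a\ne c$ *close* if $D_{ac}\le\ell-\sqrt\ell$. Let $h=\lceil e^{\ell-\sqrt\ell+1}\rceil$, and take an inclusion-maximal graph of close pairs with all degrees at most $h$. Suppose it has $M$ edges.

Apply Lemma 3.1(a) with $R_{ac}=1/h$ on its edges and the remaining mass on the diagonal. This gives $2M\le KhL$. Delete the classes of degree $h$, of which there are at most $KL=o(K)$. By maximality, every remaining close pair is an edge. So the number of remaining close pairs is $O(KhL)=O(Kn\ell e^{-\sqrt\ell})$.

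*(ii) Very close pairs.* Take a maximal matching of pairs with $D_{ac}\le\ell/4$, say with $M$ edges. Setting $R_{ac}=e^{-1}K^{-1/4}$ on the matching gives
$$M/K=O(K^{1/4}\ell/d)=o(1),$$
since $K\le d^2$. Delete the matched classes.

*(iii) Distant pairs.* Take a maximal matching of pairs with $|x_a-x_{a'}|^2\ge\omega\ell$, again with $M$ edges. For two different edges,
$$\langle x_a-x_{a'},x_c-x_{c'}\rangle=t_{ac}-t_{ac'}-t_{a'c}+t_{a'c'}.$$
Let $\gamma$ be the cosine between the two differences. One of these four entries has modulus at least $\omega\ell|\gamma|/4$. By (B.1), its $\varphi$-value is at least $\omega\ell\gamma^2/8$.

By the Welch bound, the sum of $\gamma^2$ over ordered pairs of different edges is at least $M^2/d-M$. No entry of $t$ is used twice, so Lemma 3.1(b) gives $M(M-d)\le40K^2/\omega$. Hence $M=o(K)$. Delete the matched classes.

*(iv) Extreme diagonal values.* Only $O(K^2L)=o(K^2)$ pairs of distinct classes have $|t_{ac}|>1$. By (B.2), two remaining classes that both have $r_a<\ell-\sqrt\ell-1$ are close or have $t_{ac}<-1$. Two that both have $t_{aa}>\omega\ell$ have $t_{ac}>\omega\ell/2$. So there are only $o(K)$ classes of either kind, and we delete them.

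Let $S$ be the remaining set. For $a,c\in S$,
$$\ell-\sqrt\ell-1\le r_a\le t_{aa}\le\omega\ell,\qquad|t_{ac}|\le\omega\ell,$$
and $D_{ac}>\ell/4$ when $a\ne c$.

**Step 2: a weighted Welch bound.** Put
$$\lambda=(1-1/\omega)\ell,\qquad\sigma_a=r_a-\lambda,\qquad\sigma_{ac}=(\sigma_a+\sigma_c)/2.$$
Eventually $\sigma_a\ge\ell/(2\omega)\ge4$.

Call a pair in $S\times S$ *ordinary* if it is neither diagonal nor close. For ordinary pairs, (B.2) gives $t_{ac}\le\sigma_{ac}-2$, and so $\varphi(t_{ac})\ge t_{ac}^2/\sigma_{ac}$. There are $o(Kn/\omega^3)$ other pairs, each with $t_{ac}^2/\sigma_{ac}\le2\omega^3\ell$. Therefore
$$K^2L\ge\sum_{\rm ordinary}\varphi(t_{ac})\ge\sum_{\rm ordinary}\frac{t_{ac}^2}{\sigma_{ac}}=\sum_{a,c\in S}\frac{t_{ac}^2}{\sigma_{ac}}-o(Kn\ell).\tag{B.3}$$

For $u\ge0$, the matrix $(e^{-u\sigma_a/2}t_{ac}e^{-u\sigma_c/2})_{a,c\in S}$ has rank at most $d+2$. Hence
$$\sum_{a,c}e^{-u(\sigma_a+\sigma_c)}t_{ac}^2\ge\frac1{d+2}\Big(\sum_ae^{-u\sigma_a}t_{aa}\Big)^2.$$
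Integrating over $u\ge0$ gives
$$\sum_{a,c}\frac{t_{ac}^2}{\sigma_{ac}}\ge\frac1{d+2}\sum_{a,c}\frac{t_{aa}t_{cc}}{\sigma_{ac}}.$$
Now set $\xi_a=1-2\lambda/r_a\in(-1,1)$. Direct computation gives
$$\frac{r_ar_c}{\sigma_{ac}}=\frac{4\lambda}{1-\xi_a\xi_c}=4\lambda\sum_{j\ge0}\xi_a^j\xi_c^j.$$
After summing over $a$ and $c$, each $j$ contributes a square. Keeping $j=0$ and $j=2$, and using $t_{aa}/r_a\ge1$, we obtain
$$\sum_{a,c\in S}\frac{t_{ac}^2}{\sigma_{ac}}\ge\frac{4\lambda}{d+2}\bigg[\Big(\sum_{a\in S}\frac{t_{aa}}{r_a}\Big)^2+\Big(\sum_{a\in S}\xi_a^2\Big)^2\bigg]\ge\frac{4\lambda|S|^2}{d+2}.\tag{B.4}$$
Together, (B.3) and (B.4) give $L\ge(4-o(1))\ell/d$.

**Step 3: near equality.** Suppose $L\le(4+o(1))\ell/d$. Then (B.3) and (B.4) force
$$\sum_{a\in S}(t_{aa}/r_a-1)=o(K),\qquad\sum_{a\in S}\xi_a^2=o(K).$$
After deleting $o(K)$ more classes, both $r_a$ and $t_{aa}$ equal $(2+o(1))\ell$. Thus $v_a=o(\ell)$ and $\sigma_{ac}=(1+o(1))\ell$.

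Both (B.3) and (B.4) remain valid for the smaller set $S$. So every expression in the chain (B.3) equals $(2+o(1))Kn\ell$. This gives $\|T\|_F^2=(2+o(1))Kn$. It also shows that the slacks $\varphi(t_{ac})-t_{ac}^2/\sigma_{ac}$ of the ordinary pairs sum to $o(Kn\ell)$.

For an ordinary pair, drop the indices and put $\rho=t/\sigma\le1$. By (B.1), its slack is at least $\sigma\rho^2$ if $t<0$, and at least $\sigma\rho^2(1-\rho-2/\sigma)$ if $t\ge0$. Since $\min(\rho,1-\rho)^2\le2\rho^2(1-\rho)$ on $[0,1]$, in both cases
$$\operatorname{dist}(\rho,\{0,1\})^2\le\frac{2\cdot\text{slack}+4\rho^2}\sigma.$$
The right side sums to $o(Kn)$. Also $T_{ac}=(1+o(1))\rho$, and the other pairs contribute $o(Kn/\omega)$. This proves (2). ∎

### B.3 Proof of Lemma 3.3

We first split almost every vector of an associated frame into two unit vectors. We then show that these halves cluster into about $d$ directions.

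**Step 1: passing to a tight frame.** Let $\Pi$ be the orthogonal projection onto the range of $T$. By (2),
$$\|T-n\Pi\|_F^2\le\|T\|_F^2-2n\operatorname{tr}T+n^2(d+2)=o(Kn).$$
The difference has rank at most $d+2$, so its nuclear norm is $o(K)$.

Write $n\Pi$ as the Gram matrix of vectors $w_a\in\mathbb R^{\operatorname{rank}T}$. Then
$$\sum_aw_aw_a^\top=nI,\qquad\sum_a\big||w_a|^2-2\big|=o(K).\tag{B.5}$$
Put $A_{ac}=1$ if $\langle w_a,w_c\rangle>1/2$ and $|w_a|^2,|w_c|^2\le3$, and put $A_{ac}=0$ otherwise. Define
$$E_{ac}=\langle w_a,w_c\rangle-A_{ac},\qquad\Gamma_a=\{c:A_{ac}=1\}.$$
By (B.5), $|\Gamma_a|\le12n$, and the rows of $n\Pi$ with $|w_a|^2>3$ have total squared norm $o(Kn)$. With (2), this yields
$$\sum_{a,c}E_{ac}^2=o(Kn),\qquad\sum_a\sum_{c,c'\in\Gamma_a}E_{cc'}^2\le12n\sum_{c,c'}E_{cc'}^2=o(Kn^2).$$
By Markov's inequality, all but $o(K)$ indices are *typical*, meaning that
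$$|w_a|^2=2+o(1),\qquad\sum_cE_{ac}^2=o(n),\qquad\sum_{c,c'\in\Gamma_a}E_{cc'}^2=o(n^2).$$
For typical $a$, (B.5) gives $|\Gamma_a|=(2+o(1))n$.

**Step 2: splitting a typical vector.** Fix a typical $a$, and let $c,c'$ be independent and uniform in $\Gamma_a$. The vectors $q_c=\sqrt2(w_c-w_a/2)$ are bounded. In mean square,
$$\langle q_c,w_a\rangle=o(1),\qquad\langle q_c,q_{c'}\rangle=2A_{cc'}-1+o(1).\tag{B.6}$$
Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\mathbb E\,q_cq_c^\top$. Their sum is $O(1)$, and
$$\sum_j\theta_j^2=\mathbb E\langle q_c,q_{c'}\rangle^2=1+o(1).$$

We claim that $\theta_1=1+o(1)$. Fix $k$. Partition $\Gamma_a$ into $O_k(1)$ cells on which the projection of $q_c$ onto the top $k$ eigendirections has diameter at most $k^{-1/2}$. Consider a cell of probability $\pi$. Averaging (B.6) over pairs in the cell shows that the mean of $q_c$ there has squared norm at most $1+o(1)/\pi$. Summing over cells with weights $\pi$ gives
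$$\theta_1+\dots+\theta_k\le1+1/k+o(1).$$
Also $\sum_{j>k}\theta_j^2=O(1/k)$. Hence $1-o(1)\le\theta_1(1+1/k+o(1))+O(1/k)$. Since $k$ is arbitrary, the claim follows.

Let $e$ be a top unit eigenvector, and put $f_c=\langle q_c,e\rangle$. Since $\sum_{j\ge2}\theta_j^2=o(1)$, we have
$$f_cf_{c'}=2A_{cc'}-1+o(1)$$
in mean square. Thus $\mathbb E|f_c|\to1$ and $\mathbb Ef_c^2\to1$, so $|f_c|=1+o(1)$ in mean square. Furthermore, $\theta_1\langle e,w_a\rangle^2\le\mathbb E\langle q_c,w_a\rangle^2=o(1)$.

Define the *halves* of $w_a$ by
$$w_a^\pm=w_a/2\pm e/\sqrt2.$$
They sum to $w_a$, have norm $1+o(1)$ and have inner product $o(1)$. Split $\Gamma_a$ into two sides $C_a^\pm$ according to the sign of $f_c$. In mean square on $\Gamma_a$,
$$\langle w_c,w_a^\pm\rangle=(1\pm f_c)/2+o(1)=\mathbf 1(c\in C_a^\pm)+o(1).$$
By (B.5), $\sum_c\langle w_c,w_a^\pm\rangle^2=(1+o(1))n$. So each side has at most $(1+o(1))n$ elements. Since $|\Gamma_a|=(2+o(1))n$, both sides have that size, and indices outside $\Gamma_a$ contribute only $o(n)$ to the sum. We have shown that
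$$|C_a^\pm|=(1+o(1))n,\qquad\sum_{c\in[K]}\big(\langle w_c,w_a^\pm\rangle-\mathbf 1(c\in C_a^\pm)\big)^2=o(n),\tag{B.7}$$
$$\sum_{c,c'\in\Gamma_a}\big(\langle w_c,w_{c'}\rangle-\mathbf 1(c,c'\text{ on the same side})\big)^2=o(n^2).\tag{B.8}$$

**Step 3: clustering the halves.** Let $a$ and $a'$ be typical. Let $g$ be a half of $w_a$, with corresponding side $C$. By (B.5) and (B.7),
$$p_\pm:=\langle g,w_{a'}^\pm\rangle=|C\cap C_{a'}^\pm|/n+o(1).$$
Consider the pairs in $(C\cap C_{a'}^+)\times(C\cap C_{a'}^-)$. By (B.8) for $a$, their inner products are approximately one. By (B.8) for $a'$, they are approximately zero. So there are $o(n^2)$ such pairs, and $p_+p_-=o(1)$. Consequently, if $\langle g,w_{a'}\rangle=p_++p_-=1+o(1)$, then $g$ is within $o(1)$ of a half of $w_{a'}$.

Call a typical $a$ *good* if all but $o(n)$ members of $\Gamma_a$ are typical. Since every $|\Gamma_c|\le12n$, all but $o(K)$ indices are good. By (B.7) and the preceding paragraph, there is a sequence $\eta\to0$ such that every half of a good vector lies within $\eta$ of at least $(1-o(1))n$ halves of typical vectors.

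Among the halves of good vectors, choose a maximal $3\eta$-separated family $g_1,\dots,g_{d'}$. Their $\eta$-balls are disjoint, and there are at most $2K=dn$ halves in total. Hence $d'\le(1+o(1))d$.

Assign each half of a good vector to a member $g_u$ within distance $3\eta$. The two halves of one vector receive different members. Each assignment has $\langle w_a,g_u\rangle=1+o(1)$, so by (B.5) each member is used at most $(1+o(1))n$ times. Discard any members beyond the first $d$, together with the $o(K)$ indices that use them. Let $B$ be the incidence matrix of the remaining assignments, padded with zeros to size $K\times d$.

**Step 4: comparing Gram matrices.** Let $n_u$ be the column sums of $B$. Their sum is $(2-o(1))K$, so $\sum_un_u^2\ge(2-o(1))Kn$.

If two indices have the same nonzero row, then $\langle w_a,w_c\rangle=2+o(1)$ and $|E_{ac}|\ge1/2$. By typicality, each nonzero row occurs $o(n)$ times. Therefore
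$$\|BB^\top\|_F^2=\|B^\top B\|_F^2=\sum_un_u^2+o(Kn).$$
On the other hand, projecting onto $g_u$ gives
$$\langle BB^\top,n\Pi\rangle=\sum_u\Big|\sum_aB_{au}w_a\Big|^2\ge(1-o(1))\sum_un_u^2.$$
Since $\|n\Pi\|_F^2\le(2+o(1))Kn$, we obtain $\|BB^\top-n\Pi\|_F^2=o(Kn)$. Thus $T-BB^\top$ has squared Frobenius norm $o(Kn)$ and rank at most $2d+2$. Its nuclear norm is therefore $o(K)$. ∎

### B.4 Proof of Theorem 3.4

**The minimum.** Graphs of the required kind exist. Among simple graphs with $K$ edges on $[d-1]$, one minimizing the sum of squared degrees has degrees differing by at most one.

In an edge code, $D_{ac}=\ell$ for adjacent edges and $D_{ac}=2\ell$ for disjoint edges. Each edge is adjacent to at most $(4+o(1))K/d$ others, and $s_{ijk}=D_{y_iy_k}-D_{y_iy_j}$. Hence
$$\langle s,\tilde P\rangle\ge2\ell-(4+o(1))\ell/d.$$
For every anchor $i$,
$$\sum_{j\ne i}e^{-D_{y_iy_j}}\le(b-1)(1+O(1/d)),\qquad\sum_{k\ne i}e^{D_{y_iy_k}}\le(N-b)\frac K{K-1}e^{2\ell}.$$
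Dropping the marginal constraints in (1) gives
$$L_{\rm MM}\le\log\Big(\frac1{|\mathcal A|}\sum_{i,j,k\text{ distinct}}e^{s_{ijk}}\Big)-\langle s,\tilde P\rangle\le(4+o(1))\frac\ell d.$$
Applying the same estimates separately to the two terms of $L_{\rm PP}$ gives the same total. Lemma 3.2 supplies the matching lower bound.

**The structure.** Take $S$ and $T$ from Lemma 3.2. Apply Lemma 3.3 with $|S|$ in place of $K$.

Let $J$ be the centering projection on $\mathbb R^S$. Let $X$ have rows $(x_a-\bar x)/\sqrt\ell$, where $\bar x$ is the mean over $S$, and put $Y=JB$. Centering removes the potentials in $t$, so $JTJ=XX^\top$. Hence $\|XX^\top-YY^\top\|_*=o(K)$.

The Powers–Størmer inequality [15, Lemma 4.1] states that $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_*$ for positive semidefinite $M,M'$. Therefore
$$\min_{O\in O(d)}\|X-YO\|_F^2=\|X\|_F^2+\|Y\|_F^2-2\|X^\top Y\|_*\le\big\|(XX^\top)^{1/2}-(YY^\top)^{1/2}\big\|_F^2=o(K).$$
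Take the rows of an optimal $O$ as the basis, and absorb both means into $p$. Markov's inequality gives statement 1 for all but $o(K)$ classes.

Two of these classes cannot share an edge, because $D_{ac}>\ell/4$. With the column bound in Lemma 3.3, this gives statement 2. Statement 3 follows from
$$\beta\sum_{y_i=a}|z_i-m_a|^2=b(b-1)v_a=o(\ell).\qquad∎$$

### B.5 Proof of Proposition 3.5

(a) At the collapsed ETF, each optimal plan is unique, and hence invariant under all permutations preserving the class partition. Its pair marginals are therefore mixtures of $\tilde P_+$ and $\tilde P_-$.

Use this fixed plan in (1) for an arbitrary $Z$. The resulting lower bound has the form
$$\text{constant}-\gamma\langle G,\tilde P_+-\tilde P_-\rangle,\qquad\gamma\ge0,$$
and is exact at the ETF. Finally, $\langle G,\tilde P_+\rangle\le1$ and
$$\langle G,\tilde P_-\rangle=\frac{|\sum_am_a|^2-\sum_a|m_a|^2}{K(K-1)}\ge-\frac1{K-1}.$$
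The ETF attains both bounds.

(b) Collapse the classes onto an optimal packing and drop the marginal constraints in (1). This gives $\min L_{\rm IOT}\le2Ke^{-\beta\delta^2/2}$.

For a fixed pair $a\ne c$, use Lemma 3.1(a) with $R_{ac}=R_{ca}=e^{-1-|x_a-x_c|^2/2}$ and all other mass on the diagonal. This gives $L_{\rm IOT}\ge2R_{ac}/K$. Comparing the two bounds proves the claim. ∎

### B.6 Proof of Theorem 3.6

At a constant representation, each plan is uniform on distinct tuples. So $L_{\rm MM}\le L_0$ implies that the average of $-\log P^s$ over $\mathcal A$ is at most $3\log N$. Each term is nonnegative, and hence
$$0\le-\log P^s_{ijk}\le\Lambda:=3N^3\log N\qquad\text{on }\mathcal A.\tag{B.9}$$
For $L_{\rm PP}$, the average of $-\log P^{-s^+}$ over negative pairs is at most $4\log N$. So (B.9) holds for that plan on negative pairs. The arguments below apply to it after omitting the positive index $j$.

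**(a)** Suppose that $\{y_i,y_{i'}\}$ and $\{y_k,y_{k'}\}$ are disjoint, and choose positives $j,j'$ for $i,i'$. The potentials cancel in
$$\log P^s_{ijk}+\log P^s_{i'j'k'}-\log P^s_{ijk'}-\log P^s_{i'j'k}.$$
Thus (B.9) gives
$$|\langle z_i-z_{i'},z_k-z_{k'}\rangle|\le\eta:=2\Lambda/\beta.\tag{B.10}$$

For samples $o,i,k$ in three different classes, put $\rho_o(i,k)=\langle z_i-z_o,z_k-z_o\rangle$. By (B.10), changing one argument changes $\rho_o$ by at most $\eta$. Since $\rho_o$ is symmetric, any two of its values are connected by two such changes. They therefore differ by at most $2\eta$.

Choose $d+2$ samples from different classes. They satisfy an affine relation $\sum\gamma_iz_i=0$ with $\sum\gamma_i=0$. Normalize it so that $\gamma_o=\max_i|\gamma_i|=1$. Because the samples are unit vectors, $\sum_i\gamma_i|z_i-z_o|^2=0$.

Take the inner product of $\sum_i\gamma_i(z_i-z_o)=0$ with $\sum_k(z_k-z_o)$. This gives
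$$\sum_{i\ne k;\ i,k\ne o}\gamma_i\rho_o(i,k)=0.$$
The $d(d+1)$ coefficients have modulus at most one and sum to $-d$. It follows that every value of $\rho_o$ has modulus at most $\eta':=2(d+1)\eta$.

We now use the following observation. If $|\rho_o|\le\gamma$ everywhere, then at most $d$ classes other than $y_o$ contain a sample with $|z_i-z_o|^2>d\gamma$. Otherwise $d+1$ vectors in $\mathbb R^d$ would have a strictly diagonally dominant, and hence invertible, Gram matrix.

Since $K-1\ge d+1$, some class $c\ne y_o$ lies entirely within $\sqrt{d\eta'}$ of $z_o$. Choose $o'$ in that class. The identity
$$\rho_o(o',k)+\rho_{o'}(o,k)=|z_o-z_{o'}|^2$$
shows that $|\rho_{o'}|\le(d+2)\eta'$ everywhere.

Apply the observation to $o'$. All but at most $d$ of the other classes lie within $\sqrt{d(d+2)\eta'}$ of $z_{o'}$. So does class $c$, whose diameter is at most $2\sqrt{d\eta'}$. Finally, $d(d+2)\eta'\le12(d+1)^3N^3\log N/\beta$.

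**(b)** Pass to a subsequence along which one total order $\prec$ sorts the potentials of the negative index in increasing order. Suppose that $k\prec k'$ are both negatives of $i$. Then (B.9) gives
$$\psi\big((G_{ij}-G_{ik})/\tau\big)\le\psi\big((G_{ij}-G_{ik'})/\tau\big)+\varepsilon\Lambda.$$
Strict monotonicity of $\psi$ forces $G_{ik}\le G_{ik'}$ in the limit. Writing $\Delta$ for squared distance in $Z$, we obtain
$$k\prec k',\quad y_k,y_{k'}\ne y_i\quad\Longrightarrow\quad\Delta(i,k)\ge\Delta(i,k').\tag{B.11}$$

Number the classes in the order of their first samples, and identify $a$ with the first sample of class $a$. Put $\delta_t=\Delta(t,t+1)$. If $t\le y_i=a<y_k=c$, repeated use of (B.11) gives
$$\Delta(i,k)\le\Delta(i,c)\le\Delta(a,c)\le\Delta(t,c)\le\delta_t.$$
Since $\delta_1\le4$, it suffices to prove $\delta_{t+2d}\le\delta_t/2$ whenever $t+2d<K$.

By (B.11), all squared distances between distinct samples among $t,\dots,t+2d+1$ lie in $[\delta_{t+2d},\delta_t]$. Put $\zeta_a=z_a-z_{a+1}$ for $a=t,t+2,\dots,t+2d$. For distinct such $a,c$,
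$$2\langle\zeta_a,\zeta_c\rangle=[\Delta(a+1,c)-\Delta(a+1,c+1)]-[\Delta(a,c)-\Delta(a,c+1)].$$
Both brackets are nonnegative. By monotonicity, each sums over $c\ne a$ to at most $\delta_t-\delta_{t+2d}$.

The $d+1$ vectors $\zeta_a$ are linearly dependent, so their Gram matrix is not strictly diagonally dominant. Hence, for some $a$,
$$\delta_{t+2d}\le|\zeta_a|^2\le\sum_{c\ne a}|\langle\zeta_a,\zeta_c\rangle|\le\delta_t-\delta_{t+2d}.\qquad∎$$

### B.7 Proof of Theorem 3.7

For probability measures on the sphere, define
$$S_\pm(\mu,\nu)=\max_{\pi\text{ coupling }\mu,\nu}\Big[\pm\beta\int\langle x,x'\rangle\,d\pi-\mathrm{KL}(\pi\|\mu\otimes\nu)\Big].$$
We use three facts from [16, Propositions 1, 2 and 4], applied with cost $\beta|x-x'|^2/2$ and with one marginal reflected for $S_-$.

- Both functionals are weakly continuous.
- The map $\mu\mapsto S_+(\mu,\mu)$ is strictly convex.
- For each $\mu$ there are positive functions $U_\pm$ satisfying
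$$U_\pm(x)=\int\frac{e^{\pm\beta\langle x,x'\rangle}}{U_\pm(x')}\,d\mu(x'),\qquad S_\pm(\mu,\mu)=2\int\log U_\pm\,d\mu.$$

For any $\nu$ and any positive continuous $U$, the Gibbs variational inequality gives
$$S_\pm(\nu,\nu)\le2\int\log U\,d\nu+\log\iint\frac{e^{\pm\beta\langle x,x'\rangle}}{U(x)U(x')}\,d\nu\,d\nu.\tag{B.12}$$
Equality holds for $\nu=\mu$ and $U=U_\pm$.

**Step 1: the limiting loss.** Suppose that the empirical distributions of $Z$ converge to $\mu$, with mean $m$. We claim that
$$L(Z)-L_0=\beta(1-\langle G,\tilde P_+\rangle)+F(\mu)+o(1),\tag{B.13}$$
where
$$F(\mu)=S_+(\mu,\mu)+S_-(\mu,\mu)+\beta|m|^2-\beta.$$
Let $Q_0$ be uniform on distinct triples. By (1),
$$L_{\rm MM}-L_0=V-\langle s,\tilde P\rangle,\qquad V=\max_Q\big[\langle s,Q\rangle-\mathrm{KL}(Q\|Q_0)\big].$$
Also $\langle G,\tilde P_-\rangle\to|m|^2$, so it remains to find the limit of $V$.

For $Q$ with uniform marginals, $\mathrm{KL}(Q\|Q_0)\ge I(i;j)+I(i;k)-o(1)$, where $I$ is mutual information. Data processing and continuity give $V\le S_+(\mu,\mu)+S_-(\mu,\mu)+o(1)$.

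For the reverse inequality, choose three random disjoint sets of $\lfloor N/3\rfloor$ samples. Their empirical distributions converge to $\mu$ in probability. Join the first set to the second by an optimal plan for $S_+$. Join it, conditionally independently, to the third by an optimal plan for $S_-$. The average of these plans is feasible, and joint convexity of KL gives the reverse inequality.

The same argument with pairs proves (B.13) for $L_{\rm PP}$. For $L_{\rm IOT}$ it gives (B.13) with $S_+(\mu,\mu)-\beta$ in place of $F$.

Every measure is a limit of configurations with collapsed classes. Hence every limit of minimizers minimizes the corresponding functional. For IOT-CL, strict convexity and rotation invariance identify the minimizer as the uniform measure $\mu_0$.

**Step 2: $\mu_0$ does not minimize $F$.** By the Funk–Hecke formula, the kernel $e^{t\langle x,x'\rangle}$ acts on spherical harmonics of degree $j$ with eigenvalue
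$$\kappa_j(t)=\Gamma(d/2)(t/2)^j\sum_{r\ge0}\frac{(t^2/4)^r}{r!\,\Gamma(r+j+d/2)}.$$
Let $h$ be a harmonic of degree three with $\int h^2d\mu_0=1$. Put $\mu_t=(1+th)\mu_0$ for small $t$, and $\gamma=\kappa_3(\beta)/\kappa_0(\beta)\in(0,1)$. The measure $\mu_t$ has mean zero.

Apply (B.12) with $U=(1+th)/(1+cth)$:
$$S_\pm(\mu_t,\mu_t)\le S_\pm(\mu_0,\mu_0)+t^2\big[(1-c)^2\pm\gamma c^2\big]+O(t^3).$$
Taking $c=1/(1\pm\gamma)$ and adding the two bounds gives
$$F(\mu_t)\le F(\mu_0)-\frac{2\gamma^2}{1-\gamma^2}t^2+O(t^3).$$

**Step 3: the first variation.** Let $\mu$ minimize $F$. By (B.12) with $U=U_\pm$, it also minimizes a smooth upper bound for $F$ that is exact at $\mu$. Differentiating that bound toward each point mass shows that $\mu$ is supported on the minimum set of
$$\Phi(x)=e^{\beta\langle m,x\rangle}U_+(x)U_-(x).$$
This function is real-analytic. It remains to prove that it is not constant.

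**Step 4: a constant $\Phi$ makes $\log U_\pm$ affine.** Suppose that $\Phi$ is constant. Along a great circle, its three factors extend to entire periodic functions of the angle $\theta$. Their product is a nonzero constant, so none of them vanishes.

Thus $\log U_\pm$ is entire, periodic and real on the real axis. Its real part is at most $C+\beta e^{|\operatorname{Im}\theta|}$. The mean of that real part is the same on every horizontal line, so its $L^1$ norm over a period at height $r$ is $O(e^r)$. The Fourier coefficients $c_j$ of $\log U_\pm$ therefore satisfy $c_j\cosh(jr)=O(e^r)$, and hence vanish for $|j|\ge2$.

This holds on every great circle. So the even part of $\log U_\pm$ is constant, and the homogeneous extension of its odd part is linear on every plane. Consequently,
$$U_\pm(x)\propto e^{\beta\langle a_\pm,x\rangle},\qquad a_++a_-+m=0.$$

**Step 5: the contradiction.** Put $\nu_\pm=\mu/U_\pm$ and $\mathcal K\nu(x)=\int e^{\beta\langle x,x'\rangle}d\nu(x')$. All $\kappa_j(\beta)$ are positive, so $\mathcal K$ is injective. We have
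$$\mathcal K\nu_\pm\propto e^{\pm\beta\langle a_\pm,\cdot\rangle},\qquad\nu_-\propto e^{\beta\langle a_+-a_-,\cdot\rangle}\nu_+.\tag{B.14}$$

Let $\Pi_j$ denote projection onto harmonics of degree $j$. The series above gives $\kappa_j(\beta r)/\kappa_j(\beta)\sim r^j$ for $r>0$. Since the dimensions of the harmonic spaces grow at most polynomially, the first relation in (B.14) yields
$$\|\Pi_j\nu_\pm\|_2^{1/j}\to|a_\pm|.$$
Multiplication by $\langle w,x\rangle$ shifts harmonic degree by one. Its operator norm for $\sup_jr^{-j}\|\Pi_j\nu\|_2$ is therefore at most $|w|(r+1/r)$. So multiplication by $e^{\langle w,x\rangle}$ preserves finiteness of this norm. The second relation in (B.14) now gives $|a_+|=|a_-|$.

Suppose $a_+\ne0$. By injectivity, $\nu_+$ is invariant under orthogonal maps fixing $a_+$, and so is $\mu$. Hence $m$ is parallel to $a_+$, and $a_-=\pm a_+$.

- If $a_-=a_+$, then $\nu_-\propto\nu_+$. This contradicts the first relation in (B.14).
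- If $a_-=-a_+$, then $m=0$, and injectivity gives $\nu_-\propto\nu_+$. By (B.14), $\langle a_+,x\rangle$ is constant on the support of $\mu$. That constant is zero because $m=0$. So $\mathcal K\nu_+$ is invariant under reflection across $a_+^\perp$, again contradicting (B.14).

Therefore $a_+=0$, and injectivity gives $\mu=\mu_0$. This contradicts Step 2, so $\Phi$ is not constant.

The support of $\mu$ thus lies in the zero set of the nonzero real-analytic function $\Phi-\min\Phi$. That set has measure zero, and on the circle it is finite. ∎
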